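# Accelerated Variance Reduced Splitting with Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced stochastic ADMM has an $O(1/T^2)$ error term after $T$ epochs. This term is proportional to the largest of the $n$ component smoothness constants, which the method must know. Importance sampling improves the dependence, but needs all $n$ constants. We give a method for the same linearly constrained problem that needs none of them. It replaces $\max_iL_i$ by $(\frac1n\sum_i\sqrt{L_i})^2+L_{(T)}$, where $L_{(T)}$ is the $T$-th largest constant. This saves a factor of up to about $n$ in gradient evaluations. We also prove a matching lower bound, up to an additive $O(n\log n)$ evaluations. It holds for every list of constants and every randomized method that is not told which component has which constant. The cost of lacking this information is an h-index of the constants.

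## Introduction

We study regularized empirical risk minimization,

$$\min_{x\in\mathbb R^{d_1}} f(x)+h(Ax),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where $f_i$ is convex and $L_i$-smooth, and $h$ is convex but may be non-smooth. Graph-guided fused Lasso is a typical example. Problem (1) is a case of

$$\min_{x,y}\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\tag{2}$$

which is usually solved by the alternating direction method of multipliers (ADMM).

Liu, Shang and Cheng (2017, Theorem 2) analyzed an accelerated variance reduced method, ASVRG-ADMM, for (2). They assume bounded primal and dual iterates. After $T$ epochs of $\Theta(n)$ steps, with the best penalty parameter, their bound on the expected error is

$$O\Big(\frac{\Delta_0}{T^2}+\frac{R^2\max_iL_i}{nT^2}+\frac{\gamma\|A\|R}{nT}\Big).\tag{3}$$

Here $\Delta_0$ is the initial error, and $R$ and $\gamma$ are the primal and dual radii. One badly conditioned sample determines the second term. The known accelerated remedies sample according to the $L_i$. These may be unavailable, particularly when the relevant constants are local ones.

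For a target accuracy $\epsilon$, define

$$K_i=R\sqrt{\frac{L_i}{n\epsilon}}\quad(1\le i\le n),\qquad K_0=\frac{2\gamma\|A\|R}{\epsilon}.$$

Let $K_{\rm avg}\le K_{\rm rms}\le K_{\max}$ be the mean, root mean square and maximum of $K_1,\dots,K_n$. Their *h-index* is

$$H=\max\{k\in\{0,\dots,n\}:\ \text{at least $k$ of }K_1,\dots,K_n\text{ are at least }k\}.$$

Clearly $H\le K_{\max}$. A *pass* means $n$ component evaluations. Our contributions are the following.

- We solve (2) in $O(\log(2n)+K_{\rm avg}+H)$ expected passes, with no information on the $L_i$. The output is always $\epsilon$-accurate, and bounded iterates are not assumed.
- The bound on passes does not depend on $A$. The expected number of $y$-updates is $O(K_0)$ plus this bound.
- If the $L_i$ are supplied, the term $H$ disappears.
- For every list of constants, we prove that the terms $K_{\rm avg}$ and $H$ are both necessary.

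**Table 1.** Passes needed for general convex problems, up to constants. Domain diameters are identified with $R$. Initial-gap terms are omitted except in the first row.

| Method | Passes | Must know | Constraints |
|---|---|---|---|
| ASVRG-ADMM | $\sqrt{\Delta_0/\epsilon}+K_{\max}+K_0/n$ | $\max_iL_i$ | as in (2) |
| AdaVRAE, UniFastSvrg | $\log\log n+K_{\max}$ | no $L_i$ | simple set |
| Varag | $\log n+K_{\rm rms}$ | all $L_i$ | simple set |
| Lu and Xiao | $\log n+K_{\rm rms}$ | all $L_i$ | conic |
| Jin, Sidford and Tian | $\widetilde O(1+K_{\rm avg})$ | all $L_i$ | none |
| **Theorem 1** | $\log n+K_{\rm avg}+H$ | no $L_i$ | as in (2) |
| **Theorem 1** | $\log n+K_{\rm avg}$ | all $L_i$ | as in (2) |

## Related Work

Given a multiplier $\lambda$ and a penalty $\beta>0$, the $y$-update of ADMM is

$$y\in\arg\min_y\ h(y)+\langle\lambda,Ax+By-c\rangle+\frac\beta2\|Ax+By-c\|^2.\tag{4}$$

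Stochastic variants combine (4) with a linearized $x$-update. Zheng and Kwok (2016) used the SVRG estimator for this update. Zhang et al. (2016), Liu, Shang and Cheng (2017), and Fang, Cheng and Lin (2017) added momentum. For deterministic first-order methods, order $1/\epsilon$ products with $A$ are necessary in general (Ouyang and Xu 2021).

Without the linear constraint, Katyusha (Allen-Zhu 2017), Varag (Lan, Li and Zhou 2019) and VRADA (Song, Jiang and Ma 2020) are accelerated. For equal constants, VRADA needs $O(\log\log n+K_{\max})$ passes, nearly matching the lower bound of Woodworth and Srebro (2016). Sampling in proportion to $L_i$ replaces $K_{\max}$ by $K_{\rm rms}$. Lu and Xiao (2026) obtained this dependence under conic constraints with a Slater point. Jin, Sidford and Tian (2022) obtained a dependence on $\sum_i\sqrt{L_i}$ for unconstrained strongly convex sums with known constants. Regularization gives their entry in Table 1.

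AdaVRAE (Liu et al. 2022) and UniFastSvrg (Rodomanov, Jiang and Stich 2024) adapt the step size but not the sampling distribution. Schmidt, Le Roux and Bach (2017) estimate the $L_i$ heuristically in order to sample non-uniformly. Borsos, Krause and Levy (2018) learn sampling distributions by bandit methods. We know of no earlier determination of the accelerated complexity when the individual constants are unknown.

## Accelerated Splitting with Learned Sampling Rates

We make the following assumptions.

- Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. One evaluation returns $f_i(x)$ and $\nabla f_i(x)$.
- The function $h$ is proper, closed and convex, $A\ne0$, and (4) always has a solution.
- The Lagrangian of (2) has a saddle point $(x^*,y^*,\lambda^*)$.

The method receives $\epsilon$, the spectral norm $\|A\|$, starting points $x^0,\lambda^0$, and positive bounds $R\ge\|x^0-x^*\|$ and $\gamma\ge\|\lambda^0-\lambda^*\|$.

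Set $\beta=4\gamma^2/\epsilon$. Let $y(x)$ solve (4) with $\lambda=\lambda^0$, and let $F_0(x)$ be the minimum value. The function $F_0$ is convex. Keeping $y(x)$ fixed gives a quadratic upper bound that touches $F_0$ at $x$. Hence $F_0$ is $\beta\|A\|^2$-smooth, with

$$\nabla F_0(x)=A^T\big(\lambda^0+\beta(Ax+By(x)-c)\big).$$

So evaluating $F_0$ costs one $y$-update and $O(1)$ matrix–vector products.

Put $F_i=f_i/n$ for $i\ge1$ and $F=\sum_{i=0}^nF_i$. Then $F_i$ is $(\epsilon K_i^2/R^2)$-smooth for all $0\le i\le n$. Similarly, $g,l,\Lambda,\ell$ below denote the sums of $g_i,l_i,\Lambda_i,\ell_i$ over $0\le i\le n$.

### One Epoch

The method stores an affine lower bound for each $F_i$. An epoch receives the rescaled errors $g_i\ge0$ of these bounds. It finds a nearby point where the total error is small, or improves the bounds, or blames one component for being sampled too rarely.

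**Algorithm 1: one epoch.**
**Input:** convex functions $g_0,\dots,g_n\ge0$, rates $m_0,\dots,m_n\ge1$, radius $r>0$.

1. Let $b_i(t)=m_i^{-1}\sqrt{t+m_i^{-2}}$. The *refresh times* of $i$ are the numbers $(k/m_i)^2<1$, $k=0,1,\dots$, and the points of a Poisson process on $[0,1]$ with intensity $16/b_i(t)$. The processes are independent. Ties are handled in index order.
2. Start at $t=0$ with affine functions $l_i=\Lambda_i=0$ and charges $Y_i=0$. At all times write
$$w=-\nabla\Lambda,\qquad v=\frac1t\int_0^tw\,ds\quad(v=0\text{ at }t=0),$$
$$\phi_i=g_i-l_i,\qquad p_i=\frac{tv+b_iw}{t+b_i},\qquad \rho_i=(t+b_i)\phi_i(p_i).$$
3. Between refreshes, let $d\Lambda_i/dt=l_i$.
4. To refresh $i$, let $l_i^+$ be the tangent of $g_i$ at $p_i$. Add $\frac12[b_i^2\|\nabla\phi_i(p_i)\|^2-\rho_i]_+$ to $Y_i$. Then set $\Lambda_i\leftarrow\Lambda_i+b_i(l_i^+-l_i)$ and $l_i\leftarrow l_i^+$.
5. Stop as soon as $\|w\|\ge r$ or $t=1$.
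6. For each interval $[t',t'']$ from a refresh of $i$ to its next refresh or to the stop, add $2[t''\phi_i(v(t''))-t'\phi_i(v(t'))]_+$ to $Y_i$. Here $\phi_i$ is the function in force on that interval.
7. With the final values:
   - if $\Lambda(0)-\frac3{10}\|w\|^2\ge r^2/10$, return **cut**;
   - otherwise, if $g(v)\le r^2/5$, return **step**;
   - otherwise draw $i$ with probability proportional to $Y_i$ and return **blame** $i$.

Between refreshes, $w$ is affine in $t$, so the process can be simulated exactly. If each $\Lambda_i$ is updated only when needed, a refresh takes $O(d_1)$ arithmetic besides its evaluations.

### The Outer Loop

To initialize, let $\ell_i$ be the tangent of $F_i$ at $x^0$ for $i\ge1$. Let $Q$ be the ball of radius $2R$ about $x^0$.

We use the following consequence of Theorem 2 of Nesterov (2005). For a convex $L'$-smooth function, $k+1$ evaluations produce a point $\bar x\in Q$ and a convex combination of tangents. The function value at $\bar x$ exceeds the minimum of this combination over $Q$ by at most $8L'R^2/((k+1)(k+2))$.

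Apply this to $F_0+\sum_{i\ge1}\ell_i$ with $k=\lceil3K_0\rceil$. We obtain $\bar x\in Q$ and an affine $\ell_0\le F_0$ such that

$$F_0(\bar x)+\sum_{i\ge1}\ell_i(\bar x)\le\min_Q\ell+\epsilon.\tag{5}$$

Set $E=F(\bar x)+\epsilon-\min_Q\ell$ and $a_0=R^2/E$.

**Algorithm 2: the full method.**
**Input:** guesses $\hat K_1,\dots,\hat K_n\ge0$, which are zero by default.
**Initialize:** $\hat K_0=K_0$, $x=z=x^0$, $W=0$, $a=a_0$, $r=R/3$, $q=0.999$.

While $W<\overline W:=2R^2/\epsilon$:

1. Define
$$\pi(v)=\frac{Wx+a(z-a\nabla\ell+v)}{W+a},\qquad \sigma=\frac aR\sqrt{\frac{\epsilon}{W+a}}.$$
2. Run Algorithm 1 with $g_i=(W+a)(F_i-\ell_i)\circ\pi$, $m_i=14(1+\sigma\hat K_i)$ and radius $r$.
3. Update according to the outcome, using the old values on every right-hand side.
   - **Step:** $x\leftarrow\pi(v)$, $z\leftarrow z-a\nabla\ell$, $W\leftarrow W+a$, $a\leftarrow2a$, $r\leftarrow r/\sqrt2$.
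   - **Cut:** $\ell_i\leftarrow\ell_i+\dfrac{\Lambda_i\circ\pi^{-1}}{2(W+a)}$ for all $i$, $z\leftarrow z+w/12$, $a\leftarrow qa$, $r\leftarrow r/q$.
   - **Blame $i$:** $a\leftarrow qa$, and $\hat K_i\leftarrow\hat K_i+n$ if $i\ne0$.

**Output:** $(x,y(x))$.

## Convergence Analysis

We use the same criterion as Zheng and Kwok (2016) and Liu, Shang and Cheng (2017). By the optimality conditions, their function $P$ equals

$$P(x,y)=f(x)+h(y)-f(x^*)-h(y^*)+\langle\lambda^*,Ax+By-c\rangle\ge0.$$

Call $(x,y)$ an *$\epsilon$-solution* if $P(x,y)+\gamma\|Ax+By-c\|\le\epsilon$. Two lemmas carry the analysis. All proofs are in the Supplementary Materials.

**Lemma 1.** *In Algorithm 1, let $g_i$ be $\kappa_i$-smooth. Call $i$ undersampled if $m_i<14\sqrt{\kappa_i}$.*

*(a) Always $\Lambda_i\le2g_i$ and $\|v\|\le r$. The expected number of evaluations of $g_i$ is at most $69m_i$.*

*(b) $\Pr[\text{blame}]\le2\Pr[\text{an undersampled index is blamed}]+e^{-2}$.*

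Part (b) holds however large the constants of the undersampled components are.

**Lemma 2.** *In Algorithm 2, always $\ell_i\le F_i$, and*

$$\Phi=W[F(x)-F(x^*)]+\frac12\|z-x^*\|^2+\frac16\Big[W(F-\ell)(x)+a(F-\ell)(x^*)+\frac{a^2}2\|\nabla\ell\|^2\Big]+3r^2$$

*never increases. Initially $\Phi\le R^2$. Moreover, $2\le\overline W/a_0\le4(1+nK_{\rm rms}^2)$.*

### Convergence Rate

**Theorem 1.** *Let $\hat K_{\rm avg}$ be the mean of the initial guesses. Let $\hat H\le H$ be the h-index of those $K_i$ that exceed their initial guesses. Algorithm 2 stops almost surely, and its output is always an $\epsilon$-solution. In expectation it uses*

$$O\big(n\,[\log(2n)+K_{\rm avg}+\hat K_{\rm avg}+\hat H]\big)\quad\text{component evaluations}$$

*and*

$$O\big(K_0+\log(2n)+K_{\rm avg}+\hat H\big)\quad y\text{-updates}.$$

*The hidden constants are absolute. In particular, zero guesses give*

$$O\Big(n\log(2n)+R\sum_{i=1}^n\sqrt{\frac{L_i}{n\epsilon}}+nH\Big)$$

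*component evaluations, and exact guesses remove the last term.*

**Remark 1.** To compare with (3), order the constants as $L_{(1)}\ge\dots\ge L_{(n)}$, and set $L_{(T)}=0$ for $T>n$. Take integers $M\ge T\ge\log(2n)$. With zero guesses, $O(T)$ expected passes and $O(M)$ expected $y$-updates suffice whenever

$$\epsilon\ \ge\ \frac{R^2}{nT^2}\Big[\Big(\frac1n\sum_{i=1}^n\sqrt{L_i}\Big)^2+L_{(T)}\Big]+\frac{\gamma\|A\|R}{M}.\tag{6}$$

Indeed, (6) implies $K_{\rm avg}\le T$, $H\le T$ and $K_0\le2M$. The budget in (3) corresponds to $M=nT$.

**Remark 2.** Theorem 1 remains true if each $f_i$ is convex and differentiable, and $L_i$ is a Lipschitz constant of $\nabla f_i$ only on the ball of radius $21R$ about $x^0$.

### A Matching Lower Bound

Take $h=0$, $B=-I$, $c=0$ and any fixed $A$. Then $\lambda^*=0$ and $P=f(x)-\min f$, and the $y$-updates carry no information about $f$.

**Theorem 2.** *Fix positive numbers $L_1,\dots,L_n,R,\epsilon$, and let $d_1$ be sufficiently large. Consider all such instances in which $f$ has a minimizer within distance $R$ of $x^0$ and the components are convex and, in some order, $L_1,\dots,L_n$-smooth.*

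*Suppose a randomized algorithm evaluates components of its choice at arbitrary points. Suppose that on every instance it makes at most $N$ evaluations in expectation and returns an $\epsilon$-solution with probability at least $3/4$. Then*

$$N\ge\frac{n(K_{\rm avg}+H)}{2560}-n.$$

*If the algorithm is also told the order, then $N\ge nK_{\rm avg}/256-n$.*

Hence the optimal number of passes is $\Theta(K_{\rm avg}+H)$ whenever this quantity exceeds a sufficiently large constant times $\log(2n)$. The lower bound lets the algorithm know the list of constants. Algorithm 2 matches it without knowing the list.

### Connections to Related Work

The method uses several known ideas.

- The treatment of $F_0$ is the smoothing of Nesterov (2005). The multiplier $\lambda^0$ stays fixed, so the method uses the operations of ADMM but not its multiplier recursion.
- Separate counts for different terms go back to gradient sliding (Lan and Ouyang 2022).
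- Stored lower bounds appear in MISO (Mairal 2015), and the correction at a refresh resembles SAGA (Defazio, Bach and Lacoste-Julien 2014).
- Poisson clocks were used for acceleration by Even et al. (2021).
- The outer loop combines accelerated proximal steps (Monteiro and Svaiter 2013) with the serious and null steps of bundle methods (Kiwiel 1990). Epochs are counted in the manner of Cartis and Scheinberg (2018).

The lower bound uses randomly rotated chains with flat regions, following Woodworth and Srebro (2016). Making distant queries uninformative is also a known device; see Rudomanov et al. (2026).

The new ingredients are the blame rule with its guarantee in Lemma 1(b), and the identification of $H$ in both bounds.

## Examples

We report no experiments. Table 2 evaluates the bounds on three lists of constants.

**Table 2.** Orders of the number of component evaluations.

| List | $nK_{\max}$ | $nK_{\rm rms}$ | Ours, no $L_i$ known | Ours, all $L_i$ known |
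|---|---|---|---|---|
| $K_1=n$, the rest $1$ | $n^2$ | $n^{3/2}$ | $O(n\log n)$ | $O(n\log n)$ |
| $K_i=n/i$ | $n^2$ | $n^{3/2}$ | $\Theta(n^{3/2})$ | $\Theta(n\log n)$ |
| $\sqrt n$ values equal to $\sqrt n$, the rest $1$ | $n^{3/2}$ | $n^{5/4}$ | $\Theta(n^{3/2})$ | $O(n\log n)$ |

In the first row, our bound without any constants is smaller than the importance sampling bound $nK_{\rm rms}$. The last row shows that no method can guarantee $nK_{\rm rms}$ in general without knowing the constants.

## Conclusions

We replaced the largest smoothness constant in the guarantee for accelerated stochastic ADMM by a quantity that is optimal for every list of constants. The method does not need to know any of them.

An additive gap of $O(n\log n)$ evaluations remains. For unconstrained problems with $K_{\max}\ll\log n$, the known $\log\log n+K_{\max}$ bound is smaller than ours. The method uses function values and the bounds $R$ and $\gamma$, and its numerical constants are large. It also stores $n+1$ affine functions, which ASVRG-ADMM avoids. For losses of linear predictors, this takes only $O(n+d_1)$ numbers.

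# Supplementary Materials

We prove Lemmas 1 and 2, Theorem 1 with Remark 2, and Theorem 2, in that order.

## Proof of Lemma 1

**Part (a).** The definition of $b_i$ gives

$$b_i(0)=m_i^{-2},\qquad 0\le b_i'\le\tfrac12,\qquad m_i^2b_i^2\le t+b_i,\qquad\int_0^1\frac{dt}{b_i}\le2m_i.\tag{7}$$

Since $l_i$ starts at zero, summation by parts yields

$$\Lambda_i=b_i(t)\,l_i+\int_0^t(1-b_i')\,l_i\,ds.$$

This is a nonnegative combination of lower bounds of $g_i$, with total weight $t+m_i^{-2}\le2$. As $g_i\ge0$, we get $\Lambda_i\le2g_i$.

Before the stop we have $\|w\|<r$. So $\|v\|\le r$, and every refresh has $\|p_i\|\le r$.

Index $i$ has at most $2m_i$ deterministic refreshes and, by (7), at most $32m_i$ Poisson refreshes in expectation. Each refresh evaluates $g_i$ at $p_i$ and at $v$. One more evaluation is made at the stop. The expected total is at most $69m_i$.

**Part (b).** Let $\mathcal C\ge0$ be the sum, over all refreshes performed, of the value of $\rho_i$ just before the refresh.

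*A lower bound on the total charge.* Consider

$$U=2t\,g(v)-t\,l(v)-\Lambda(0)+\tfrac12\|w\|^2=2\sum_it\phi_i(v)+\Big[t\,l(v)-\Lambda(0)+\tfrac12\|w\|^2\Big],$$

which starts at zero. Between refreshes, the bracket has derivative $l(w)-l(0)-\langle w,\nabla l\rangle=0$. So the total change of $U$ between refreshes is at most the sum of the charges in line 6.

At a refresh of $i$, put $\delta=l_i^+-l_i$. Then $\delta(p_i)=\phi_i(p_i)$ and $\nabla\delta=\nabla\phi_i(p_i)$, and $w$ changes by $-b_i\nabla\delta$. Thus $U$ changes by

$$-t\delta(v)-b_i\delta(w)+\tfrac12b_i^2\|\nabla\delta\|^2=-\rho_i+\tfrac12b_i^2\|\nabla\phi_i(p_i)\|^2.$$

This is at most $-\rho_i/2$ plus the charge in line 4. Since $l\le g$, at the stop we have

$$t\,g(v)-\Lambda(0)+\tfrac12\|w\|^2\le U\le\sum_iY_i-\tfrac12\mathcal C.$$

Suppose the outcome is blame. Then $\Lambda(0)<\frac3{10}\|w\|^2+r^2/10$. Also, either $\|w\|\ge r$, or $t=1$ and $g(v)>r^2/5$. In both cases $t\,g(v)+\frac15\|w\|^2\ge r^2/5$. Therefore

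$$\sum_iY_i>\frac{\mathcal C}2+\frac{r^2}{10}.\tag{8}$$

In particular, the draw in line 7 is well defined.

*An upper bound on the charges of well-sampled indices.* Let $I$ be the set of indices that are not undersampled, and fix $i\in I$. Since $\phi_i$ is nonnegative and $\kappa_i$-smooth,

$$\|\nabla\phi_i(p_i)\|^2\le2\kappa_i\phi_i(p_i).\tag{9}$$

By (7), $b_i^2\|\nabla\phi_i(p_i)\|^2\le2\kappa_i\rho_i/m_i^2\le\rho_i$. So line 4 never charges $i$.

Next, $p_i-v=\frac{b_i}{t+b_i}(w-v)$. Convexity and $\phi_i\ge0$ give

$$\rho_i\ge b_i\big[\phi_i(v)+\langle\nabla\phi_i(v),w-v\rangle\big]=b_i\,\frac d{dt}\big[t\phi_i(v)\big].$$

Writing $\tau$ for the stopping time, we obtain

$$Y_i\le2\int_0^\tau\frac{\rho_i}{b_i}\,dt.\tag{10}$$

We now bound $\rho_i$ just before a time $t\in(0,\tau]$. Let $\tilde t<t$ be the last refresh time of $i$, and let $\tilde b,\tilde w,\tilde p$ be the values used in that refresh. The deterministic refreshes ensure that $t-\tilde t\le2\sqrt t/m_i\le2b_i$. Moreover,

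$$(t+b_i)(p_i-\tilde p)=\int_{\tilde t}^tw\,ds+b_iw-\tilde b\tilde w-(t-\tilde t+b_i-\tilde b)\tilde p.$$

The right side has norm at most $2r(t-\tilde t+b_i)\le6rb_i$. Since $l_i$ is the tangent at $\tilde p$, (7) gives

$$\rho_i\le(t+b_i)\frac{\kappa_i}2\|p_i-\tilde p\|^2\le\frac{18\kappa_ir^2}{m_i^2}\le\frac{r^2}{10}.\tag{11}$$

Let $u_i(t)=10\rho_i(t-)/r^2$ on $(0,\tau]$, and zero elsewhere. These processes are predictable and take values in $[0,1]$. Let $\mathcal N_i$ be the Poisson process of $i$. The exponential supermartingale of a point process (Brémaud 1981, Ch. VI) gives

$$\mathbb E\exp\Big(\sum_{i\in I}\int_0^1(1-e^{-u_i})\frac{16}{b_i}\,dt-\sum_{i\in I}\int_0^1u_i\,d\mathcal N_i\Big)\le1.$$

By Markov's inequality, the exponent is at most $2$ with probability at least $1-e^{-2}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, on this event

$$8\sum_{i\in I}\int_0^\tau\frac{\rho_i}{b_i}\,dt\le\mathcal C+\frac{r^2}5.$$

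By (10), $\sum_{i\in I}Y_i\le\mathcal C/4+r^2/20$. If the outcome is blame, (8) shows that this is less than half of the total charge. The draw then selects an undersampled index with probability at least $1/2$. This proves (b). ∎

## Proof of Lemma 2

We first relate $F$ to the criterion. Let $s=Ax+By(x)-c$. Then

$$F(x)=f(x^*)+h(y^*)+P(x,y(x))-\langle\lambda^*-\lambda^0,s\rangle+\tfrac\beta2\|s\|^2.$$

We have $F(x^*)\le f(x^*)+h(y^*)$ and $\frac\beta2\|s\|^2\ge2\gamma\|s\|-\epsilon/2$. Hence, for every $x$,

$$0\le P(x,y(x))+\gamma\|s\|\le F(x)-F(x^*)+\epsilon/2.\tag{12}$$

**Initialization.** Since $\ell\le F$, we have $E\ge\epsilon$. By (5) and smoothness,

$$E\le2\epsilon+\frac{2R^2}n\sum_{i=1}^nL_i=2\epsilon(1+nK_{\rm rms}^2).$$

These give the stated bounds on $\overline W/a_0=2E/\epsilon$.

The ball of radius $R$ about $x^*$ lies in $Q$. Together with (12), this gives

$$E\ge F(x^*)-\min_Q\ell\ge(F-\ell)(x^*)+R\|\nabla\ell\|.$$

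Thus $a_0\|\nabla\ell\|\le R$, and the bracket multiplied by $\frac16$ in $\Phi$ is initially at most $a_0E=R^2$. So $\Phi\le(\frac12+\frac16+\frac13)R^2=R^2$.

Lemma 1(a) shows that a cut preserves $\ell_i\le F_i$. The other outcomes do not change $\ell_i$. We now check each outcome, writing $d=a\nabla\ell$.

**Blame.** Decreasing $a$ cannot increase $\Phi$.

**Step.** Let $x^+=\pi(v)$ and $z^+=z-d$. Since $\ell$ is affine,

$$\begin{aligned}(W+a)F(x^+)&=W\ell(x)+a\ell(z^++v)+g(v)\\&\le WF(x)+a\ell(x^*)+\langle d,z^+-x^*\rangle+\langle d,v\rangle+g(v).\end{aligned}$$

Also,

$$\tfrac12\|z^+-x^*\|^2-\tfrac12\|z-x^*\|^2=-\langle d,z^+-x^*\rangle-\tfrac12\|d\|^2.$$

So the first two terms of $\Phi$ change by at most

$$-a(F-\ell)(x^*)+\langle d,v\rangle-\tfrac12\|d\|^2+g(v).$$

The third term changes by at most $\frac16[g(v)+a(F-\ell)(x^*)+\frac32\|d\|^2]$. The sum of these changes is at most

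$$\tfrac76g(v)+\langle d,v\rangle-\tfrac14\|d\|^2\le\tfrac7{30}r^2+\|v\|^2\le\tfrac32r^2.$$

The last term of $\Phi$ decreases by exactly $\frac32r^2$.

**Cut.** First keep $a$ and $r$ fixed. Let $\delta$ be the change in $\ell$, and put $\xi=a\nabla\delta=-w/2$. Then $z$ changes by $-\xi/6$, and

$$W\delta(x)+a\delta(z-d)=(W+a)\delta(\pi(0))=\Lambda(0)/2.$$

The change in $\Phi$ is

$$\begin{aligned}&-\tfrac16\langle\xi,z-x^*\rangle+\tfrac1{72}\|\xi\|^2+\tfrac16\big[-W\delta(x)-a\delta(x^*)+\langle d,\xi\rangle+\tfrac12\|\xi\|^2\big]\\&\quad=-\tfrac16\big[W\delta(x)+a\delta(z-d)-\tfrac7{12}\|\xi\|^2\big]\\&\quad=-\tfrac1{12}\big[\Lambda(0)-\tfrac7{24}\|w\|^2\big]\le-\frac{r^2}{120}.\end{aligned}$$

Decreasing $a$ does not increase $\Phi$. Replacing $r$ by $r/q$ adds $3(q^{-2}-1)r^2<r^2/120$. ∎

## Proof of Theorem 1

**Accuracy.** At termination, Lemma 2 gives $F(x)-F(x^*)\le R^2/\overline W=\epsilon/2$. By (12), the output is an $\epsilon$-solution.

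**Bounds on the state.** The number $a$ increases only at a step, after which $a\le2W$. Hence every epoch starts with $a\le2\overline W$, and ends with $W\le3\overline W$ and $a\le4\overline W$. By Lemma 2 and (12),

$$\tfrac12\|z-x^*\|^2+\tfrac1{12}\|a\nabla\ell\|^2+3r^2\le R^2+W\epsilon/2\le4R^2.\tag{13}$$

**Blames control the number of epochs.** Consider any initial sequence of $N$ epochs, with $N_s$ steps, $N_c$ cuts and $N_b$ blames. After it,

$$a=a_0\,2^{N_s}q^{N_c+N_b},\qquad ar^2=a_0\,\frac{R^2}9\,q^{N_b-N_c}.$$

Put $J=\log(\overline W/a_0)\ge\log2$. The bounds on $a$ and $r$ give

$$N_c\le N_b+O(J),\qquad N_s\le0.002(N_c+N_b)+O(J).$$

Therefore

$$N\le3N_b+O(J).\tag{14}$$

Since $nK_{\rm rms}^2\le(nK_{\rm avg})^2$, Lemma 2 gives $J=O(\log(2n)+K_{\rm avg})$.

**The values of $\sigma$ have a bounded sum.** We have $a/\sqrt{W+a}\le2(\sqrt{W+a}-\sqrt W)$. So the sum of $\sigma$ over all steps is at most $2\sqrt{3\overline W\epsilon}/R<5$.

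Initially $\sigma\le1$. A step multiplies $\sigma$ by at most $2$. Any other outcome multiplies it by at most $\sqrt q$, because $W+qa\ge q(W+a)$. The total decrease of $\sigma$ is at most its initial value plus its total increase, hence at most $6$. Thus

$$\sum_{\rm epochs}\sigma\le C_0:=5+\frac6{1-\sqrt q}.\tag{15}$$

**Few blames are correct.** The function $g_i$ is $\sigma^2K_i^2$-smooth. With $\kappa_i=\sigma^2K_i^2$, index $i$ is undersampled exactly when

$$K_i>\hat K_i+1/\sigma.$$

This never holds for $i=0$. Call a blame *correct* if its index is undersampled.

By (15), at most $C_0(\hat H+1)$ epochs have $\sigma>1/(\hat H+1)$. In any other epoch, a correctly blamed index has $K_i>\hat H+1$, and $K_i$ exceeds its initial guess. There are at most $\hat H$ such indices. Each is blamed correctly at most $\lceil K_i/n\rceil$ times, since every blame adds $n$ to its guess. The number of correct blames is therefore always at most

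$$Z=C_0(\hat H+1)+\hat H+K_{\rm avg}.$$

**Expected number of epochs.** Truncate the run after a fixed number of epochs, and let $N$ count those performed. Applying Lemma 1(b) conditionally on the past gives

$$\mathbb EN_b\le2Z+e^{-2}\,\mathbb EN.$$

Since $3e^{-2}<1/2$, (14) gives $\mathbb EN\le12Z+O(J)$. By monotone convergence, the untruncated run satisfies

$$\mathbb EN=O\big(\log(2n)+K_{\rm avg}+\hat H\big).$$

In particular, it stops almost surely.

**Evaluations.** At all times $\sum_{i\ge1}\hat K_i\le n\hat K_{\rm avg}+nN$. By (15),

$$\sum_{\rm epochs}\sum_{i\ge1}m_i\le14nN+14C_0\,n(\hat K_{\rm avg}+N),\qquad\sum_{\rm epochs}m_0\le14N+14C_0K_0.$$

Now apply Lemma 1(a) conditionally in each epoch. Initialization and output add $2n$ component evaluations and $O(1+K_0)$ $y$-updates. Both bounds follow. ∎

**Proof of Remark 2.** The bound $\Phi\le R^2$ does not use smoothness of the $f_i$. At the start of an epoch $W<\overline W$, so the left side of (13) is at most $2R^2$. By Cauchy–Schwarz,

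$$\|z-x^*\|+\|a\nabla\ell\|+r\le\sqrt{2(2+12+1/3)}\,R<6R.$$

By induction, every evaluation of an $f_i$ is made within $7R$ of $x^0$. The upper bound on $E$ and inequality (11) use smoothness only between such points.

The only other use of smoothness is (9). In the original variables, $\phi_i$ is a positive multiple of $f_i-\tilde\ell$. Here $\tilde\ell$ is a convex combination of tangents at evaluation points, by the proof of Lemma 1(a). At an evaluation point, the gradient of $f_i-\tilde\ell$ therefore has norm at most $14RL_i$. A gradient step of size $1/L_i$ stays within $21R$ of $x^0$. The descent inequality and $f_i-\tilde\ell\ge0$ then give (9). ∎

## Proof of Theorem 2

Assume $x^0=0$. We build two random instances from the same parts.

**Chains.** Let $\varphi(s)=\frac18s_+^2$ for $s\le R$, and continue $\varphi$ along its tangent for $s>R$. Fix $0<\varrho\le R$. A chain of length $k$ consists of orthonormal vectors $u_1,\dots,u_k$ and the *links*

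$$\chi_j(x)=\varphi(x_{j-1}-x_j-\zeta),\qquad 1\le j\le k,$$

where $x_0=\varrho$, $x_j=\langle u_j,x\rangle$ and $\zeta=\varrho/(3k)$.

Any sum of distinct links of a chain is nonnegative, convex, Lipschitz and $1$-smooth. It vanishes when every $x_j=\varrho$. If $|x_k|\le\zeta/2$, Jensen's inequality gives

$$\sum_{j=1}^k\chi_j(x)\ge k\,\varphi\Big(\frac{\varrho}{2k}\Big)=\frac{\varrho^2}{32k}.\tag{16}$$

Each instance has chains of total length $k_*$, with $\varrho=R/\sqrt{k_*}$. Their vectors form a uniformly random orthonormal family. Let $x^*$ be $\varrho$ times the sum of all these vectors, so that $\|x^*\|=R$.

Every link is owned by one component, and a component owns links of at most one chain. Let $G_i$ be a positive multiple, specified below, of the sum of the links owned by $i$.

**Distant queries.** Let $M>0$ be a common Lipschitz constant of the $G_i$ and all their partial sums, independent of $d_1$ and of the random choices. Take

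$$\bar R\ge\max\{R,\ 14M/L_{(n)},\ \epsilon/M\},\qquad \Omega(x)=2M(\|x\|-\bar R),$$

and define

$$f_i(x)=\max_{0\le\theta\le1}\big\{(1-\theta)G_i(x)+\theta\,\Omega(x)-\theta^2M\bar R\big\}.\tag{17}$$

Then $f_i$ is convex, $f_i\ge G_i\ge0$ and $f_i(x^*)=0$.

The maximizing $\theta$ is $(\Omega-G_i)/(2M\bar R)$, clipped to $[0,1]$. It is zero for $\|x\|\le\bar R$. Since $G_i(x)\le M(\|x\|+\bar R)$, it is one for $\|x\|\ge5\bar R$. In that region $f_i=\Omega-M\bar R>\epsilon$, whatever the links are.

The gradient $(1-\theta)\nabla G_i+\theta\nabla\Omega$ is locally Lipschitz. Differentiating it almost everywhere gives

$$\operatorname{Lip}(\nabla f_i)\le\operatorname{Lip}(\nabla G_i)+\frac{2M}{\bar R}+\frac{(3M)^2}{2M\bar R}\le\operatorname{Lip}(\nabla G_i)+\frac{L_{(n)}}2.\tag{18}$$

**An auxiliary oracle.** Initially all links are hidden. On a query $(i,x)$, the oracle checks whether $i$ owns the first hidden link of a chain. If so, it reveals that one link and its vector. It then answers by (17) with all hidden links deleted.

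Fix a query budget and run an algorithm against this oracle. Condition on the owners, the algorithm's random seed and everything revealed so far. Each hidden vector is then uniform on the unit sphere orthogonal to the revealed vectors. Its inner product with a next query or output of norm at most $5\bar R$ has second moment at most $25\bar R^2/(d_1-k_*)$.

By Chebyshev's inequality and a union bound, the following event has probability at least $15/16$ for large $d_1$, uniformly over algorithms. Every query or output $x$ of norm at most $5\bar R$ satisfies $|\langle u,x\rangle|\le\zeta/2$ for each vector $u$ hidden when $x$ was chosen. Here $\zeta$ belongs to the chain of $u$.

On this event, the auxiliary answers equal the true answers. This is clear for $\|x\|\ge5\bar R$. Otherwise, any link deleted from the queried component involves two vectors that were hidden before the query. Its value and gradient at $x$ are therefore zero.

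On the same event, an output of norm above $5\bar R$ fails. Any other output satisfies (16) for each chain whose last link is still hidden.

**The term $H$.** Let $k=\lfloor H/16\rfloor$, and suppose $k\ge1$. Use one chain of length $k$. Give its links to distinct, uniformly random owners $i_1,\dots,i_k$, and set $G_{i_j}=\frac12L_{(H)}\chi_j$. All other $G_i$ are zero.

By (18), the owners are $L_{(H)}$-smooth and the other components are $L_{(n)}$-smooth. So the instance is admissible. By the definition of $H$, we have $L_{(H)}R^2/n\ge\epsilon H^2$. If (16) holds at the output, its error is at least

$$\frac{L_{(H)}R^2}{64nk^2}\ge\frac{\epsilon H^2}{64k^2}\ge4\epsilon.$$

For the auxiliary oracle, the owner of a hidden link that is not next in the chain answers exactly like a component without links. So when link $j$ becomes next, $i_j$ is uniform on $n-j+1\ge15n/16$ indices. Until it is found, each query rules out at most one candidate. The probability of finding it within $n/5$ queries is therefore less than $1/4$.

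Let the algorithm continue arbitrarily beyond its budget, so that all $k$ waiting times are defined. By Markov's inequality, with probability at least $1/2$, at least $k/2$ of them exceed $n/5$. Hence an algorithm limited to

$$Q_1=\frac n{10}\Big\lfloor\frac H{16}\Big\rfloor$$

queries fails with probability at least $1/2-1/16=7/16$.

**The term $K_{\rm avg}$.** Give component $i$ its own chain of length $k_i=\lfloor K_i/16\rfloor$, and let $G_i$ be $L_i/2$ times the sum of its links. Suppose $k_*=\sum_ik_i\ge1$. By (18), $f_i$ is $L_i$-smooth. This order can be told to the algorithm.

If $k_i\ge1$ and chain $i$ satisfies (16), it contributes at least

$$\frac{L_iR^2}{64nk_*k_i}=\frac{\epsilon K_i^2}{64k_*k_i}\ge\frac{4\epsilon k_i}{k_*}$$

to the error. A query reveals at most one link. After at most $Q_2=k_*/2$ queries, the unfinished chains therefore have total length at least $k_*/2$. The error is then at least $2\epsilon$. So an algorithm limited to $Q_2$ queries fails with probability at least $15/16$.

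**Conclusion.** Suppose $Q_j>0$ and $N\le Q_j/8$. Cut the algorithm off when it is about to exceed $Q_j$ queries. By Markov's inequality, it still succeeds with probability at least $5/8$ on every instance. This contradicts the failure probabilities above. The inequality $8N\ge Q_j$ is trivial when $Q_j=0$. Therefore

$$8N\ge Q_1\ge\frac{nH}{160}-\frac n{10},\qquad 8N\ge Q_2\ge\frac{nK_{\rm avg}}{32}-\frac n2.$$

Averaging these inequalities gives the first claim. The second inequality alone gives the second claim. ∎
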